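# A short proof of the central limit theorem for antithetic sequential Monte Carlo with application to the auxiliary particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract** Bizjajeva and Olsson (2016) proved that, under second moment conditions, a consistent and asymptotically normal weighted sample keeps both properties when each particle is replaced by a block of dependent offspring. We give a short, self-contained proof with the same hypotheses, function classes and asymptotic variance. It rests on one elementary lemma about random products. Three substitutions in this lemma give the law of large numbers, the negligibility of the weights and the Gaussian limit. No limit theorem for triangular arrays, Lindeberg condition or truncation is used. The same substitutions cover the auxiliary particle filter with multinomial selection, provided that the number of blocks diverges and the ratio of the squared rate to this number has a finite limit.

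**Keywords** Antithetic sampling · Central limit theorem · Characteristic function · Particle filter · Weighted sample

## 1 Introduction

*Sequential Monte Carlo* (SMC) *methods* track a sequence of probability measures by means of weighted *particles*, which are alternately selected and mutated. In the antithetic method of Bizjajeva and Olsson (2016), referred to below as BO, each ancestor produces a block of correlated offspring. The main theorem of BO, their Theorem 2, states that this operation preserves asymptotic normality and shows how the covariances within a block enter the asymptotic variance. Besides a central limit theorem (CLT), it asserts a law of large numbers for the squared weights and the negligibility of the largest weight, so that it can be iterated.

Proofs of such results commonly split the error into a part inherited from the ancestors and a conditionally centred part; see Chopin (2004), who assumes moments of order $2+\delta$, and Künsch (2005). The work closest to BO is that of Douc and Moulines (2008), who treat general weighted samples and independent offspring under second moment conditions; see also Cappé et al. (2005, Chapter 9). They first develop a weak law and a CLT for triangular arrays, and then verify the tail conditions of these theorems by truncation. BO verify the conditions of the array CLT for blocks, and import the weak laws and the estimates of the largest weight from the proofs of Douc and Moulines. Array theorems remain the tool in recent analyses such as Rohrbach and Jack (2022) and O'Sullivan et al. (2026).

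In this paper, we show that the array theorems and the verification of their hypotheses can both be removed. Given the ancestors, the exponential transform of a sum over blocks is a product. Each factor is a *fixed* function of an ancestor and of a small weight. Our Lemma 1 says that, under a domination condition, the limit of the product is determined by the derivative of this function at weight zero. The proof takes one inequality and dominated convergence. The lemma does not distinguish a weak law from a CLT, so it supplies every limit that the theorem requires.

The ingredients are classical. Comparing two products factor by factor is the textbook route to the CLT (Billingsley 1995, Section 27), and Beskos et al. (2016) expand conditional characteristic functions directly for conditionally i.i.d. particles. For deterministic weights and i.i.d. summands, the limits we obtain are the weighted weak law (cf. Jamison et al. 1965) and the CLT of Hájek and Šidák (1967). From Douc and Moulines (2008) we take the framework and the device of fixing a parameter before letting the sample size grow. We also keep the usual splitting of the error. Our contribution is the reduction of the whole theorem to one lemma. Apart from elementary measure theory, the only outside results used are Lévy's continuity theorem, Slutsky's lemma and the continuous mapping theorem.

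Section 2 describes the algorithms, and Sect. 3 states the theorem and the lemma. In Sect. 4, we treat the *auxiliary particle filter* (APF), for which BO state two corollaries whose proofs they omit. All proofs are given in Appendix A.

### 1.1 Notation and definitions

All functions are measurable, and limits are taken as $N\to\infty$ unless stated otherwise. For a kernel $K$, a measure $\lambda$ and a function $H(\xi,y)$, which may depend on $y$ alone, we write

$$KH(\xi)\triangleq\int H(\xi,y)\,K(\xi,\mathrm dy),\qquad \lambda K(H)\triangleq\lambda(KH)=\int KH\,\mathrm d\lambda .$$

A set $\mathsf S$ of real-valued functions is *proper* if it is a linear space, contains the constants, and contains $f$ whenever $|f|\le|g|$ for some $g\in\mathsf S$. BO ask for $|f|\in\mathsf S$ in the last condition, which is equivalent by passing to $f^+$ and $f^-$.

A *weighted sample* $\{(\xi_j,\omega_j)\}_{j=1}^{M_N}$ consists of random points and nonnegative random weights, whose dependence on $N$ is suppressed. We denote by $\mathcal F_N$ the $\sigma$-field that it generates and put

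$$p_j\triangleq\frac{\omega_j}{\sum_i\omega_i},\qquad \nu_N\triangleq\sum_jp_j\delta_{\xi_j},$$

with $p_j=0$ if all the weights vanish.

## 2 Blockwise correlated mutation

Let $\nu$ be a probability measure on $\Xi$ and $L$ a finite kernel from $\Xi$ to $\tilde\Xi$. Starting from a weighted sample that approximates $\nu$, we wish to approximate

$$\mu\triangleq\nu L/c,\qquad\text{where } c\triangleq\nu L(1)\in(0,\infty). \tag{1}$$

Fix a block size $\alpha\ge1$ and a Markov kernel $R$ from $\Xi$ to $\tilde\Xi^\alpha$, with marginals $\mathcal R_1,\dots,\mathcal R_\alpha$. In BO these kernels are denoted by $\otimes_{k=1}^\alpha R_k$ and $\mathcal R_{0,k}$. The dependence between the coordinates is arbitrary. The importance weights are given by nonnegative densities $\Phi_k$ satisfying

$$L(\xi,\mathrm d\tilde\xi)=\Phi_k(\xi,\tilde\xi)\,\mathcal R_k(\xi,\mathrm d\tilde\xi),\qquad 1\le k\le\alpha. \tag{2}$$

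**Algorithm 1** (*mutation*) Independently for $j=1,\dots,M_N$, given $\mathcal F_N$:

1. Draw $(\tilde\xi_{j,1},\dots,\tilde\xi_{j,\alpha})\sim R(\xi_j,\cdot)$.
2. Set $\tilde\omega_{j,k}=\omega_j\Phi_k(\xi_j,\tilde\xi_{j,k})$ for each $k$.

The output is the weighted sample $\{(\tilde\xi_{j,k},\tilde\omega_{j,k})\}$. Its normalised weights are denoted by $\tilde p_{j,k}$, and $\mu_N\triangleq\sum_{j,k}\tilde p_{j,k}\delta_{\tilde\xi_{j,k}}$.

A block enters the analysis only through the two functions

$$F_f(\xi,y)\triangleq\frac1\alpha\sum_{k=1}^\alpha\Phi_k(\xi,y_k)f(y_k),\qquad G_f(\xi,y)\triangleq\frac1{\alpha^2}\sum_{k=1}^\alpha\Phi_k^2(\xi,y_k)f(y_k). \tag{3}$$

By (2) and the Cauchy–Schwarz inequality,

$$R|F_f|\le L|f|,\qquad RF_f=Lf\ \text{ if }L|f|<\infty,\qquad |G_f|\le G_{|f|},\qquad F_f^2\le\alpha G_{f^2}. \tag{4}$$

### 2.1 Blockwise mutation after selection

The APF of Pitt and Shephard (1999) first selects the ancestors, using an adjustment function $\Psi:\Xi\to(0,\infty)$. Its blockwise version is as follows.

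**Algorithm 2** (*selection and mutation*) Independently for $j=1,\dots,\tilde M_N$, given $\mathcal F_N$:

1. Draw $I_j$, equal to $i$ with probability $p_i\Psi(\xi_i)/\nu_N(\Psi)$.
2. Draw $(\tilde\xi_{j,1},\dots,\tilde\xi_{j,\alpha})\sim R(\xi_{I_j},\cdot)$.
3. Set $\tilde\omega_{j,k}=\Phi_k(\xi_{I_j},\tilde\xi_{j,k})/\Psi(\xi_{I_j})$ for each $k$.

## 3 Theoretical results

### 3.1 Definitions and assumptions

The notions of consistency and asymptotic normality of Douc and Moulines (2008) contain the same pair of conditions, imposed on different weights. We give this pair a name.

**Definition 1** (*regular weights*) Let $\lambda$ be a finite measure and $\mathsf S\subseteq\mathsf L^1(\lambda)$ a proper set. Nonnegative $\mathcal F_N$-measurable weights $\{q_j\}_{j=1}^{M_N}$ are $(\lambda,\mathsf S)$-*regular* if

$$\max_jq_j\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\sum_jq_jf(\xi_j)\xrightarrow{\mathbb P}\lambda(f)\quad\text{for all }f\in\mathsf S.$$

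**Definition 2** (*consistency*) The sample is *consistent* for $(\nu,\mathsf C)$ if $\{p_j\}$ is $(\nu,\mathsf C)$-regular.

**Definition 3** (*asymptotic normality*) Let $a_N>0$ and let $\mathsf A\subseteq\mathsf L^1(\nu)$ be proper. The sample is *asymptotically normal* (AN) for $(\nu,\mathsf A,\mathsf W,\sigma,\gamma,\{a_N\})$ if $\{a_N^2p_j^2\}$ is $(\gamma,\mathsf W)$-regular and

$$a_N[\nu_N(f)-\nu(f)]\xrightarrow{\mathcal D}\mathsf N(0,\sigma^2(f))\quad\text{for all }f\in\mathsf A.$$

These are Definitions 2 and 3 of BO, with the conventions of Douc and Moulines on integrability and on the measure $\gamma$ made explicit. The second limit in Definition 3 of BO is printed with the first power of the total weight. The square, used here, is what appears in their proof and in Douc and Moulines (2008).

The assumptions on the input are the following.

**(A1)** $\{(\xi_j,\omega_j)\}$ is consistent for $(\nu,\mathsf C)$.

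**(A2)** $\{(\xi_j,\omega_j)\}$ is AN for $(\nu,\mathsf A,\mathsf W,\sigma,\gamma,\{a_N\})$.

Define

$$\tilde{\mathsf C}\triangleq\{f:L|f|\in\mathsf C\},\qquad \tilde{\mathsf W}\triangleq\{f:RG_{|f|}\in\mathsf W\},\qquad \tilde{\mathsf A}\triangleq\{f:L|f|\in\mathsf A,\ f^2\in\tilde{\mathsf W}\}. \tag{5}$$

We have $RG_{|f|}=\alpha^{-2}\sum_k\mathcal R_k(\Phi_k^2|f|)$, and a finite sum of nonnegative functions lies in a proper set exactly when each term does. Hence these are the classes in Eq. (12) of BO. For $f\in\tilde{\mathsf A}$, let $\mathbb C_{k,l}(\xi,f)$ be the covariance of $\Phi_k(\xi,y_k)f(y_k)$ and $\Phi_l(\xi,y_l)f(y_l)$ when $y\sim R(\xi,\cdot)$. Finally, put $\bar f\triangleq f-\mu(f)$.

### 3.2 Convergence of Algorithm 1

The next two statements are Theorems 1 and 2 of BO.

**Theorem 1** *Assume* (A1) *and $L1\in\mathsf C$. Then $\tilde{\mathsf C}$ is proper, and the output of Algorithm 1 is consistent for $(\mu,\tilde{\mathsf C})$.*

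**Theorem 2** *Assume* (A1), (A2), *$L1\in\mathsf C\cap\mathsf A$, and $\mathcal R_k(\Phi_k^2)\in\mathsf W$ for $1\le k\le\alpha$. Then $\tilde{\mathsf A}$ and $\tilde{\mathsf W}$ are proper, and the output of Algorithm 1 is AN for $(\mu,\tilde{\mathsf A},\tilde{\mathsf W},\tilde\sigma,\tilde\gamma,\{a_N\})$, where*

$$\tilde\sigma^2(f)=\frac{\sigma^2(L\bar f)}{c^2}+\frac1{(\alpha c)^2}\sum_{k,l=1}^\alpha\gamma\big(\mathbb C_{k,l}(\cdot,\bar f)\big),\qquad \tilde\gamma(f)=\frac1{(\alpha c)^2}\sum_{k=1}^\alpha\gamma\mathcal R_k(\Phi_k^2f). \tag{6}$$

### 3.3 A limit for random products

Both theorems follow from a weighted form of the limit $(1+h/n+o(1/n))^n\to e^h$.

**Lemma 1** *Let $\{q_j\}$ be $(\lambda,\mathsf S)$-regular. Let $\varphi_s(\xi)$, $s\ge0$, be complex-valued, measurable in $\xi$ and continuous in $s$. Suppose that, for some $g\in\mathsf S$ and pointwise on $\Xi$,*

$$|\varphi_s|\le1,\qquad|\varphi_s-1|\le sg,\qquad\lim_{s\downarrow0}\frac{\varphi_s-1}{s}=h.$$

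*Then $\prod_j\varphi_{q_j}(\xi_j)\xrightarrow{\mathbb P}e^{\lambda(h)}$.*

Write $Z_j\triangleq(\xi_j,\tilde\xi_{j,1},\dots,\tilde\xi_{j,\alpha})$ for the $j$th block of Algorithm 1 together with its ancestor. Three choices of $\varphi_s$ give the following limits.

**Corollary 1** *Let $\{q_j\}$ be $(\lambda,\mathsf S)$-regular, and let $H$ be a real-valued function on $\Xi\times\tilde\Xi^\alpha$.*

(a) *If $R|H|\in\mathsf S$, then $\sum_jq_jH(Z_j)\xrightarrow{\mathbb P}\lambda R(H)$.*

(b) *If $R|H|\in\mathsf S$, then $\max_jq_j|H(Z_j)|\xrightarrow{\mathbb P}0$.*

(c) *If $R(H^2)\in\mathsf S$ and $RH=0$, then, for all $u\in\mathbb R$,*

$$\mathbb E\Big[\exp\Big(\mathrm iu\sum_j\sqrt{q_j}\,H(Z_j)\Big)\Bigm|\mathcal F_N\Big]\xrightarrow{\mathbb P}\exp\big(-u^2\lambda R(H^2)/2\big).$$

Theorem 1 is obtained by taking $q_j=p_j$, and Theorem 2 by taking $q_j=a_N^2p_j^2$.

## 4 Application to the auxiliary particle filter

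For Algorithm 2, the relevant classes are

$$\bar{\mathsf W}\triangleq\{f:\Psi^{-1}RG_{|f|}\in\mathsf C\},\qquad\bar{\mathsf A}\triangleq\{f:L|f|\in\mathsf A,\ f^2\in\bar{\mathsf W}\}. \tag{7}$$

BO derive their results for this algorithm by combining Theorem 2 with the analysis of the APF by Douc et al. (2009). Since the blocks are i.i.d. given $\mathcal F_N$, we can treat selection and mutation in one step.

**Theorem 3** *Assume* (A1), *$\Psi\in\mathsf C$, $L1\in\mathsf C$ and $\tilde M_N\to\infty$.*

(i) *The output of Algorithm 2 is consistent for $(\mu,\tilde{\mathsf C})$.*

(ii) *Assume also* (A2), *$L1\in\mathsf A$, $\Psi^{-1}\mathcal R_k(\Phi_k^2)\in\mathsf C$ for $1\le k\le\alpha$, and $a_N^2/\tilde M_N\to b\in[0,\infty)$. Then $\bar{\mathsf A}$ and $\bar{\mathsf W}$ are proper, and the output is AN for $(\mu,\bar{\mathsf A},\bar{\mathsf W},\bar\sigma,\bar\gamma,\{a_N\})$, where*

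$$\bar\sigma^2(f)=\frac{\sigma^2(L\bar f)+b\,\nu(\Psi)\,\nu\big(\Psi^{-1}R(F_{\bar f}^2)\big)}{c^2},\qquad\bar\gamma(f)=\frac{b\,\nu(\Psi)\,\nu(\Psi^{-1}RG_f)}{c^2}. \tag{8}$$

*Remark 1* Part (i) is Corollary 1 of BO, where the necessary condition $\tilde M_N\to\infty$ is implicit. Their Corollary 2 assumes $a_N^2/M_N\to\beta<\infty$ and $\tilde M_N/M_N\to\ell$. For $\ell\in(0,\infty]$, it follows from part (ii) with $b=\beta/\ell$: expanding $F_{\bar f}^2$ and $G_f$ in (8) gives their Eqs. (19) and (20). BO also list $\ell=0$, where their factor $\beta\ell^{-1}$ is infinite or undefined. We cover that case only when $\tilde M_N\to\infty$ and a finite limit $b$ exists.

*Remark 2* Part (ii) does not need the assumptions $\Psi\in\mathsf A$, $\Psi^2\in\mathsf W$ and $(L1)^2\in\mathsf W$ made by BO. Their CLT concerns the subset of $\bar{\mathsf A}$ on which $(L|f|)^2\in\mathsf W$ and $\Psi^{-1}(L|f|)^2\in\mathsf C$. Under their assumptions, that subset is also proper, by Sect. A.3.

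## 5 Conclusion

Consistency and asymptotic normality impose the same regularity on two systems of weights, $\{p_j\}$ and $\{a_N^2p_j^2\}$. For regular weights, the limit of a product over blocks can be read off from one dominated derivative. This gives all assertions of the mutation theorem of BO under its original hypotheses. The dependence within a block matters only when the variance of $F_f$ is expanded into covariances.

## A Proofs

### A.1 Proof of Lemma 1

The hypotheses give $\operatorname{Re}h\le0$ and $|h|\le g$. Hence $|e^{sh}|\le1$ and $|e^{sh}-1|\le sg$. For $\delta>0$, put

$$r_\delta\triangleq\sup_{0<s\le\delta}\frac{|\varphi_s-e^{sh}|}{s}\le2g.$$

By continuity, the supremum may be taken over rational $s$. Thus $r_\delta$ is measurable and belongs to $\mathsf S$. Both $\varphi_s$ and $e^{sh}$ equal $1+sh+o(s)$, so $r_\delta\to0$ pointwise as $\delta\downarrow0$. By dominated convergence, $\lambda(r_\delta)\to0$.

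For numbers in the closed unit disc, telescoping gives $|\prod x_j-\prod y_j|\le\sum|x_j-y_j|$. Therefore, on the event $\{\max_jq_j\le\delta\}$, whose probability tends to one,

$$\Big|\prod_j\varphi_{q_j}(\xi_j)-\exp\Big(\sum_jq_jh(\xi_j)\Big)\Big|\le\sum_jq_jr_\delta(\xi_j).$$

The right-hand side tends in probability to $\lambda(r_\delta)$, which is arbitrarily small. So the left-hand side tends to zero in probability. Finally, $\sum_jq_jh(\xi_j)\xrightarrow{\mathbb P}\lambda(h)$, because the real and imaginary parts of $h$ lie in $\mathsf S$. □

### A.2 Proof of Corollary 1

Fix $u\in\mathbb R$, and define functions $\theta_s$ and $d_s$ on $\Xi\times\tilde\Xi^\alpha$ by the following table.

| Case | $\theta_s$ | $d_s$ | Bound on $\lvert d_s\rvert$ | $\lim_{s\downarrow0}d_s$ |
|---|---|---|---|---|
| (a) | $e^{\mathrm iusH}$ | $(\theta_s-1)/s$ | $\lvert uH\rvert$ | $\mathrm iuH$ |
| (b) | $e^{-s^2H^2}$ | $(\theta_s-1)/s$ | $\lvert H\rvert$ | $0$ |
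| (c) | $e^{\mathrm iu\sqrt sH}$ | $(\theta_s-1-\mathrm iu\sqrt sH)/s$ | $u^2H^2/2$ | $-u^2H^2/2$ |

The bounds are the inequalities $|e^{\mathrm ix}-1|\le|x|$, $1-e^{-x^2}\le|x|$ and $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$.

The function $\varphi_s\triangleq R\theta_s$ has modulus at most one and is continuous in $s$. In each case $(\varphi_s-1)/s=Rd_s$, where (c) uses $RH=0$. By dominated convergence, Lemma 1 applies, with $g$ and $h$ obtained by applying $R$ to the last two columns. Since the blocks are conditionally independent,

$$\mathbb E\Big[\prod_j\theta_{q_j}(Z_j)\Bigm|\mathcal F_N\Big]=\prod_j\varphi_{q_j}(\xi_j)\xrightarrow{\mathbb P}e^{\lambda(h)}.$$

In case (c), this is the claim. In the other cases, take expectations, using bounded convergence. In case (a), the characteristic function of $\sum_jq_jH(Z_j)$ tends to that of the constant $\lambda R(H)$, which proves the claim. In case (b), we get $\mathbb E\exp(-\sum_jq_j^2H^2(Z_j))\to1$. So the sum in the exponent, and with it its largest term, tends to zero in probability. □

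### A.3 Properness of the function classes

Each condition on $f$ in (5), (7) and Remark 2 has the form $T(f)\in\mathsf S$, with $\mathsf S$ proper. Here $T(f)$ is nonnegative, is nondecreasing in $|f|$, and satisfies $T(f+f')\le2T(f)+2T(f')$. The condition is therefore preserved under domination and addition, and hence under scalar multiplication. The hypotheses of the respective statements say that $f=1$ satisfies it. Thus all the classes are proper.

The integrability required in Definitions 1–3, and the finiteness of $\tilde\gamma$ and $\bar\gamma$, follow from $\mathsf C,\mathsf A\subseteq\mathsf L^1(\nu)$ and $\mathsf W\subseteq\mathsf L^1(\gamma)$.

### A.4 Proof of Theorem 1

Apply Corollary 1 with $q_j=p_j$ and $(\lambda,\mathsf S)=(\nu,\mathsf C)$. By (4) and part (a),

$$D_N\triangleq\sum_jp_jF_1(Z_j)\xrightarrow{\mathbb P}c>0. \tag{9}$$

Identities involving $D_N^{-1}$ are understood on $\{D_N>0\}$, whose probability tends to one. There $\tilde p_{j,k}=p_j\Phi_k(\xi_j,\tilde\xi_{j,k})/(\alpha D_N)$. For $f\in\tilde{\mathsf C}$, parts (a) and (b) now give

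$$\mu_N(f)=D_N^{-1}\sum_jp_jF_f(Z_j)\xrightarrow{\mathbb P}\mu(f),\qquad\max_{j,k}\tilde p_{j,k}\le D_N^{-1}\max_jp_jF_1(Z_j)\xrightarrow{\mathbb P}0.\qquad\square$$

### A.5 Proof of Theorem 2

Apply Corollary 1 with $q_j=a_N^2p_j^2$ and $(\lambda,\mathsf S)=(\gamma,\mathsf W)$. For $f\in\tilde{\mathsf W}$, parts (a) and (b), together with (9), give

$$\sum_{j,k}a_N^2\tilde p_{j,k}^2f(\tilde\xi_{j,k})=D_N^{-2}\sum_jq_jG_f(Z_j)\xrightarrow{\mathbb P}\tilde\gamma(f),\qquad\max_{j,k}a_N^2\tilde p_{j,k}^2\le D_N^{-2}\max_jq_jG_1(Z_j)\xrightarrow{\mathbb P}0.$$

It remains to prove the Gaussian limit. Let $f\in\tilde{\mathsf A}$. Replacing $f$ by $\bar f\in\tilde{\mathsf A}$, we may assume $\mu(f)=0$. Put $H\triangleq F_f-Lf$. By (4), $RH=0$ and $R(H^2)\le\alpha RG_{f^2}\in\mathsf W$. Moreover,

$$\eta^2\triangleq\gamma R(H^2)=\alpha^{-2}\sum_{k,l}\gamma\big(\mathbb C_{k,l}(\cdot,f)\big).$$

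We have $a_N\mu_N(f)=(A_N+B_N)/D_N$, where

$$A_N\triangleq a_N\nu_N(Lf),\qquad B_N\triangleq\sum_j\sqrt{q_j}\,H(Z_j).$$

Since $Lf\in\mathsf A$ and $\nu(Lf)=0$, (A2) gives $A_N\xrightarrow{\mathcal D}\mathsf N(0,\sigma^2(Lf))$. As $A_N$ is $\mathcal F_N$-measurable, part (c) and bounded convergence give

$$\Big|\mathbb Ee^{\mathrm iu(A_N+B_N)}-e^{-u^2\eta^2/2}\,\mathbb Ee^{\mathrm iuA_N}\Big|\le\mathbb E\Big|\mathbb E[e^{\mathrm iuB_N}\mid\mathcal F_N]-e^{-u^2\eta^2/2}\Big|\to0.$$

Hence $A_N+B_N\xrightarrow{\mathcal D}\mathsf N(0,\sigma^2(Lf)+\eta^2)$. Dividing by $D_N$ and using (9) yields the variance in (6). □

### A.6 Proof of Theorem 3

Write $n=\tilde M_N$, and now let $Z_j\triangleq(\xi_{I_j},\tilde\xi_{j,1},\dots,\tilde\xi_{j,\alpha})$. For any function $\theta$ with $|\theta|\le1$, possibly depending on $N$,

$$\mathbb E\Big[\prod_{j=1}^n\theta(Z_j)\Bigm|\mathcal F_N\Big]=\Big(1+\frac{z_N}{n}\Big)^n,\qquad z_N\triangleq\frac{\nu_N\big(n\Psi R(\theta-1)\big)}{\nu_N(\Psi)}.$$

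These powers have modulus at most one, and $(1+z/n)^n\to e^z$ uniformly on compact sets. Therefore

$$z_N\xrightarrow{\mathcal D}z\quad\Longrightarrow\quad\mathbb E\prod_j\theta(Z_j)\to\mathbb Ee^z. \tag{10}$$

To identify $z$, we use the following fact about deterministic functions $h_N$:

$$|h_N|\le g\in\mathsf C\ \text{ and }\ h_N\to h\text{ pointwise}\quad\Longrightarrow\quad\nu_N(h_N)\xrightarrow{\mathbb P}\nu(h). \tag{11}$$

Indeed, put $r_m\triangleq\sup_{N\ge m}|h_N-h|\le2g$. For $N\ge m$ we have $|\nu_N(h_N-h)|\le\nu_N(r_m)\xrightarrow{\mathbb P}\nu(r_m)$, and $\nu(r_m)\to0$ as $m\to\infty$. Since $\nu_N(h)\xrightarrow{\mathbb P}\nu(h)$, this proves (11).

*The weights.* Suppose that $\Psi R|H|\in\mathsf C$. Take $\theta=\theta_{1/n}$ from rows (a) and (b) of the table, and apply (11) to $h_N=\Psi Rd_{1/n}$. As in Sect. A.2, (10) then yields

$$\frac1n\sum_jH(Z_j)\xrightarrow{\mathbb P}\frac{\nu(\Psi RH)}{\nu(\Psi)},\qquad\frac1n\max_j|H(Z_j)|\xrightarrow{\mathbb P}0. \tag{12}$$

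In particular, $\bar D_N\triangleq n^{-1}\sum_j(F_1/\Psi)(Z_j)\xrightarrow{\mathbb P}c/\nu(\Psi)$. On $\{\bar D_N>0\}$ we have $\tilde p_{j,k}=\tilde\omega_{j,k}/(\alpha n\bar D_N)$, and so

$$\sum_k\tilde p_{j,k}f(\tilde\xi_{j,k})=\frac{(F_f/\Psi)(Z_j)}{n\bar D_N},\qquad\sum_ka_N^2\tilde p_{j,k}^2f(\tilde\xi_{j,k})=\frac{a_N^2}{n}\cdot\frac{(G_f/\Psi^2)(Z_j)}{n\bar D_N^2}.$$

Sum these identities over $j$, and also take their maxima over $j$ with $f=1$. Then (12) with $H=F_f/\Psi$, $f\in\tilde{\mathsf C}$, proves (i). Under the assumptions of (ii), (12) with $H=G_f/\Psi^2$, $f\in\bar{\mathsf W}$, shows that $\{a_N^2\tilde p_{j,k}^2\}$ is $(\bar\gamma,\bar{\mathsf W})$-regular for the output sample.

*The Gaussian limit.* Let $f\in\bar{\mathsf A}$, where we may again assume $\mu(f)=0$. Put $H=F_f/\Psi$ and $s=a_N^2/n^2$. Then $s\to0$ and $\bar D_Na_N\mu_N(f)=\sqrt s\sum_jH(Z_j)$. Take $\theta=\theta_s$ from row (c), whose pointwise bound and limit do not require $RH=0$. We get

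$$\nu_N(\Psi)\,z_N=\mathrm iu\,a_N\nu_N(Lf)+\frac{a_N^2}{n}\,\nu_N(\Psi Rd_s).$$

By (4), $\Psi R(H^2)\le\alpha\Psi^{-1}RG_{f^2}\in\mathsf C$, so (11) applies to the last term. Together with (A2), this gives

$$z_N\xrightarrow{\mathcal D}\frac{\mathrm iu\Gamma-bu^2v/2}{\nu(\Psi)},\qquad\text{where }\Gamma\sim\mathsf N(0,\sigma^2(Lf)),\quad v\triangleq\nu\big(\Psi^{-1}R(F_f^2)\big).$$

By (10), $\bar D_Na_N\mu_N(f)$ converges in distribution to a centred normal law with variance $[\sigma^2(Lf)+b\nu(\Psi)v]/\nu(\Psi)^2$. Dividing by $\bar D_N$ yields (8). □
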